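# Minimax rates for censored regression with dependent data when the design density may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yahia and Benatia estimate a regression function $m=h/\ell$ from right censored $\alpha$-mixing data, assuming that the design density $\ell$ and the numerator $h$ have $r$ derivatives. Their proof of the rate $n^{-2r/(2r+1)}$ needs $\inf\ell>0$. We determine what can be achieved without this condition. Let $r\ge2$, let the lifetimes be bounded, and let the censoring be independent, with a positive probability of complete follow-up. If the mixing coefficients are $O(j^{-\lambda})$, $\lambda>1$, the minimax prediction risk has exact order $n^{-1/(1+1/r+1/\lambda)}$. We also find the exact order of the minimax mean integrated squared error when $\lambda>3$ and $\{\ell\le t\}$ has length $O(t^{1/k})$, $2\le k<\infty$. In both problems every finite $\lambda$ costs a power of $n$, and geometric mixing costs a power of $\log n$. One nonlinear wavelet estimator attains these rates without knowing $k$ or the mixing rate.

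**Résumé.** Nous déterminons des vitesses minimax pour un quotient $m=h/\ell$ de fonctions régulières lorsque la densité $\ell$ de la covariable peut s'annuler. Les durées de vie sont bornées, la censure est indépendante et laisse une probabilité positive de suivi complet, et les données sont $\alpha$-mélangeantes.

**Key words:** Censored data; Degenerate design; Minimax lower bound; Nonlinear wavelet estimator; Strong mixing.

**AMS 2010 Mathematics Subject Classification:** 62G08; 62C20; 62N02.

## 1. Introduction

Wavelet and kernel estimators of a regression function are often ratios. One estimates the design density $\ell$ and the product $h=m\ell$, and then divides. Smoothness is accordingly assumed for $\ell$ and $h$. It passes to $m$ when $\ell$ is bounded away from zero, but $m$ can be rough where $\ell$ is small.

Nonlinear wavelet regression was studied by Hall and Patil (1996) for independent data and by Truong and Patil (2001) for time series. For censored $\alpha$-mixing data, Theorem 1 of Yahia and Benatia (2012) states that $\int(\hat m-m)^2=O_p(n^{-2r/(2r+1)})$. No lower bound on $\ell$ is listed among its hypotheses, although the proof divides by $\inf\ell^2$. In these papers the dependence leaves no trace in the rate. The same is true for the recent adaptive estimator of Bertin *et al.* (2026).

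Small densities have mainly been studied under independence. Gaïffas (2005) and Antoniadis *et al.* (2014) allow zeros of $\ell$ but assume that $m$ itself is smooth. Holzmann and Meister (2026) likewise assume smoothness of a density ratio. Closer to our setting, Birgé (1986) found the rate $n^{-r/(r+1)}$ for smooth densities in squared Hellinger distance. Patschkowski and Rohde (2016) obtained rates in low density regions, and for support recovery, with smoothness at most two. Our exponents for independent data and $k\ge r$ have counterparts in those two papers. Beyond two derivatives, a small nonnegative function need not be nearly constant on the relevant scale. Ray and Schmidt-Hieber (2017) address this by adding a flatness condition.

In this paper we obtain matching lower and upper bounds for every integer $r\ge2$, without a flatness condition, for censored dependent data. The mixing exponent enters the rate however large it is, even when all pairs of covariates have uniformly bounded joint densities. The reason is that a region of small probability can be visited in a few long episodes at little cost to the mixing coefficients.

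Let $(X_i,Y_i,C_i)$ be a strictly stationary sequence of covariates, lifetimes and censoring times, with $X_i,Y_i\in[0,1]$ and $C_i\ge0$. We observe $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbf 1(Y_i<C_i)$ for $i\le n$. Write $\ell$ for the density of $X_i$, $\bar G(y)=1-G(y)=P(C_i>y)$, $m(x)=E(Y_i\mid X_i=x)$ and $h=m\ell$.

**Definition 1.** The mixing coefficient $\alpha(j)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$, where $A$ is determined by the triples up to some time $i$ and $A'$ by those from time $i+j$ onwards.

Section 2 defines the estimator and Section 3 states the results. They are proved in Section 4, with three auxiliary lemmas left to the Appendix.

## 2. Notations and definition of estimators

Fix an integer $r\ge2$ and a bound $L\ge1$. Let $|U|$ denote Lebesgue measure and $\mu(U)=\int_U\ell$. For $0\le w\le1$ put
$$\mathcal L_w(\hat m)=\int_0^1(\hat m-m)^2\ell^{\,w}.$$
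Thus $\mathcal L_0$ is the integrated squared error and $\mathcal L_1$ is the prediction error.

We use the wavelets of Alpert (1993). For a dyadic interval $I\subseteq(0,1]$, let $\phi_{I1},\dots,\phi_{Ir}$ be the orthonormal Legendre polynomials of degree less than $r$ on $I$, and let $\Pi_I$ be the projection on their span. Let $\psi_{I1},\dots,\psi_{Ir}$ complete them to an orthonormal basis of the functions that are polynomials of degree less than $r$ on each half of $I$. These $2r$ functions are $O(|I|^{-1/2})$. The $\phi_{Ij}$, together with the $\psi_{Jj}$ for dyadic $J\subseteq I$, form an orthonormal basis of $L^2(I)$.

Put $B=(1+r^2)L$. The kernel of $\Pi_I$ is bounded by $r^2/|I|$, so Taylor's formula shows that $\|f^{(r)}\|_\infty\le L$ implies
$$\sup_I|f-\Pi_If|\le B|I|^r,\qquad \Big|\int f\psi_{Ij}\Big|\le B|I|^{r+1/2}.\tag{1}$$

Let $R(s)=\#\{i:T_i\ge s\}$ and $N(s)=\#\{i:T_i\le s,\ \delta_i=0\}$. The Kaplan–Meier estimator of $\bar G$ is $\bar G_n(y)=\prod_{s\le y}(1-\Delta N(s)/R(s))$. Weighting as in Koul *et al.* (1981), define for a basis function $\chi$
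$$\hat a(\chi)=\frac1n\sum_{i=1}^n\chi(X_i),\qquad \hat b(\chi)=\frac1n\sum_{i=1}^n\hat W_i\chi(X_i),\qquad \hat W_i=\frac{\delta_iT_i}{\bar G_n(T_i)\vee L^{-1}}.$$

The estimator first looks for intervals on which the design is of constant order. Put $\hat\ell_I=\sum_j\hat a(\phi_{Ij})\phi_{Ij}$, and call $I$ *accepted* if
$$\inf_I\hat\ell_I\ge\max\Big\{\tfrac12\sup_I\hat\ell_I,\ 8B|I|^r\Big\}.$$
Let $[z]_J$ be the point of $[-B|J|^{r+1/2},B|J|^{r+1/2}]$ nearest to $z$. On each maximal accepted interval $I$ set
$$\hat\ell=\hat\ell_I+\sum_{J\subseteq I}\sum_{j=1}^r[\hat a(\psi_{Jj})]_J\,\psi_{Jj}.$$
Define $\hat h$ on the same intervals by replacing $\hat a$ with $\hat b$ in both terms. The series converge uniformly. Finally, $\hat m$ is $\hat h/\hat\ell$ truncated to $[0,1]$ wherever $\hat\ell$ is defined and positive, and is zero elsewhere. Only $r$ and $L$ enter this construction.

## 3. Assumptions and main results

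Let $2\le k\le\infty$. Our assumptions are the following.

**A.1** For each $j\ge1$, $(X_1,X_{1+j})$ has a density $\ell_j$, and $|\ell_j(x,x')-\ell(x)\ell(x')|\le L$.

**A.2** The functions $\ell,h\in C^r[0,1]$ and their first $r$ derivatives are bounded by $L$. Moreover $\ell>0$ almost everywhere, and $|\{\ell\le t\}|\le Lt^{1/k}$ for all $t>0$. The last inequality is void when $k=\infty$.

**A.3** The sequence $(C_i)$ is independent of the sequence $(X_i,Y_i)$, and $\bar G(1)\ge1/L$.

**A.4** $\alpha(j)\le\bar\alpha(j)$ for $j\ge1$, where $\bar\alpha$ is one of the following sequences and $\alpha_0,\alpha_1>0$.

| Regime | $\bar\alpha(j)$ | $\lambda$ | $M(v)$ for $0<v\le1$ |
|---|---|---|---|
| polynomial | $\alpha_0j^{-\lambda}$ | $1<\lambda<\infty$ | $v^{-1/\lambda}$ |
| geometric | $\alpha_0e^{-\alpha_1j}$ | $\infty$ | $\log(e/v)$ |
| independent | $0$ | $\infty$ | $1$ |

The table also defines $\lambda$ and a function $M$, which we extend by $M(v)=1$ for $v>1$. Let $\mathcal P$ be the class of laws satisfying A.1–A.4. The letter $c$ denotes positive constants depending on the fixed parameters, but not on $n$ or on the law. Put
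$$\kappa=\begin{cases}1/k,&k\ge r,\\ 1/\lfloor k\rfloor,&k<r,\end{cases}\qquad \sigma=\kappa\vee\frac1r,\qquad \rho=\frac{2r}{2r+1},\qquad \gamma=\frac{w+\kappa}{1+\sigma+(1+\kappa)/\lambda}.$$
The critical density level $t_n\in(0,1]$ is defined by
$$n\,t_n^{1+\sigma}=M(t_n^{1+\kappa}).\tag{2}$$
Then $t_n^{w+\kappa}=n^{-\gamma}$ in the polynomial and independent regimes, and $t_n^{w+\kappa}\asymp(\log n/n)^\gamma$ in the geometric regime.

We begin by showing that any zero of $\ell$ rules out the rate $n^{-\rho}$ for the integrated squared error. Infima below are over all estimators.

**Proposition 1.** *Let $\ell$ be a known density satisfying A.2, with $\ell(x_0)=0$ for some $x_0\in[0,1]$. Let $q\le r$ be the largest integer such that $\ell^{(j)}(x_0)=0$ for all $j<q$. For large $n$,*
$$\inf_{\tilde m}\sup_P P\big(\mathcal L_0(\tilde m)\ge c\,n^{-(2r-2q+1)/(2r-q+1)}\big)\ge\tfrac14,$$
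*where $P$ ranges over the i.i.d. laws in $\mathcal P$ with design $\ell$. The exponent is at most $(2r-1)/(2r)<\rho$.*

**Theorem 1.** *Let $L\ge L_0(r,k)$ be large enough. If $k<r$, assume $\lambda>3$. Then, for $0\le w\le1$ and large $n$,*
$$\inf_{\tilde m}\sup_{P\in\mathcal P}P\big(\mathcal L_w(\tilde m)\ge c\,(n^{-\rho}+t_n^{w+\kappa})\big)\ge\tfrac18 .\tag{3}$$
*This holds even if $\ell$ is known and nothing is censored.*

*If $r\le k<\infty$, then for every sequence of estimators $\tilde m_n$ there is a single law $P\in\mathcal P$, with $\ell(x)=(k+1)x^k$, such that*
$$\limsup_{n\to\infty}P\big(\mathcal L_w(\tilde m_n)\ge c\,t_n^{w+\kappa}/\log^2n\big)\ge\tfrac18.\tag{4}$$

**Theorem 2.** *Assume A.2–A.4, and suppose that $w<1$ or $k>r$. If $\gamma\ne\rho$, the estimator of Section 2 satisfies*
$$E\,\mathcal L_w(\hat m)\le c\,(n^{-\rho}+t_n^{w+\kappa}).$$
*If $\gamma=\rho$, this holds with an additional factor $\log(en)$.*

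When $w+\kappa\le1$ we have $\gamma\le r/(r+1)<\rho$. The two theorems therefore give the following.

**Corollary 1.** *Let $L\ge L_0(r,k)$, and consider the polynomial or independent regime. For $k=\infty$,*
$$\inf_{\tilde m}\sup_{\mathcal P}E\int(\tilde m-m)^2\ell\ \asymp\ n^{-1/(1+1/r+1/\lambda)}.$$
*For finite $k$,*
$$\inf_{\tilde m}\sup_{\mathcal P}E\int(\tilde m-m)^2\ \asymp\ \begin{cases}n^{-1/(k+k/r+(k+1)/\lambda)},&k\ge r,\\ n^{-1/((\lfloor k\rfloor+1)(1+1/\lambda))},&2\le k<r,\ \lambda>3.\end{cases}$$
*In the geometric regime the same formulas hold with $\lambda=\infty$ and $n/\log n$ in place of $n$.*

**Remark 1.** Yahia and Benatia (2012) require at least $\lambda\ge4r+3$, so our restrictions on $\lambda$ cover their whole range. By (4), their Theorem 1 fails for some fixed process if $\ell$ may vanish, and no other estimator repairs it. By (3) with $w=0$ and $k=\infty$, uniform consistency in integrated squared error is impossible without some condition on the small values of $\ell$.

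**Remark 2.** Condition A.1 usually makes covariances negligible. It does not do so here because its bound is not relative to $\ell(x)\ell(x')$. The processes in Theorem 1 satisfy A.1, while Theorem 2 does not use it.

**Remark 3.** An interior zero of $\ell$ forces $k\ge2$. We do not treat $k<2$, which permits only simple zeros at the endpoints. The lower bounds apply a fortiori to piecewise smooth curves, but Theorem 2 is proved only for smooth ones.

## 4. Proofs

In each regime $M$ is nonincreasing and $vM(v)$ is nondecreasing. Moreover, for finite $\lambda'\in(1,\lambda]$ and $0<y\le1$,
$$v+\sum_{j\ge1}\min\{v,\bar\alpha(j)\}\le c\,vM(v),\qquad M(yv)\le c\,y^{-1/\lambda'}M(v).\tag{5}$$
Taylor's formula and the equivalence of norms on polynomials give, for any interval $V$ and $j\le r$,
$$\sup_V|f^{(j)}|\le c\,|V|^{-j}\Big(\sup_V|f|+|V|^r\sup_V|f^{(r)}|\Big).\tag{6}$$

Write $s_I=\sup_I\ell$. The *level* of a dyadic interval $I$ is the power of two $t$ with $t/2<s_I\le t$, so that $t<2L$. Call $I$ *low* if $s_I\le32B|I|^r$. Call it *flat* if it is not low and $\inf_I\ell\ge\frac34s_I$. The interval $(0,1]$ is low.

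Let $\mathcal T$ consist of the non-flat intervals and their flat children. Let $K(t,\beta)$ be the number of members of $\mathcal T$ with level $t$ and length $\beta$. Lemmas 1–3 bound the risk of $\hat m$, and Lemma 4 constructs the processes for the lower bound.

**Lemma 1.** *Under A.2,*
$$|\{\ell\le t\}|\le ct^\kappa,\qquad K(t,\beta)\le c\,t^{\kappa-\sigma}\log(2+t^\sigma/\beta).$$

*Proof.* The first bound needs proof only when $k<r$. Let $q=\lfloor k\rfloor$ and $\varepsilon\le1/2$. If $\max_{j\le q}|\ell^{(j)}(x)|\le\varepsilon^{q+1}$ at some $x$, then $\ell\le(e+L)\varepsilon^{q+1}$ on an interval of length $\varepsilon$. Since $q+1>k$, this contradicts A.2 for a small fixed $\varepsilon$. Lemma 7 now gives the bound.

For the second bound we count three kinds of intervals.

*Low intervals.* These lie in $\{\ell\le t\}$ and have $\beta\ge ct^{1/r}\ge ct^\sigma$. There are at most $ct^{\kappa-\sigma}$ of them.

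*Intervals that are neither low nor flat.* Given such an $I$, take its smallest low ancestor, and let $Q$ be the child of that ancestor containing $I$. With $d=|Q|$,
$$32Bd^r<s_Q\le32B(2d)^r.$$
Hence $d\ge ct^{1/r}$. Also $Q\subseteq\{\ell\le cd^r\}$, so at most $cd^{r\kappa-1}$ intervals $Q$ of length $d$ can occur.

Consider $f(x)=d^{-r}\ell(\inf Q+dx)$ on $[0,1]$. By (6), its derivatives up to order $r$ are bounded by $c$. At every $x$, Taylor's formula gives
$$32B<\sup f\le e\max_{j<r}|f^{(j)}(x)|+L.$$
Thus Lemma 7 applies with $q=r-1$ and $v=t/d^r$. It places $I$ in one of at most $c$ intervals $V\subseteq Q$, on which $\ell\le ct$ and for which
$$|V|\le c\,t^{1/r}(t^{1/r}/d)^{1/(r-1)}\le c\,t^{1/r}.\tag{7}$$
By (6), $|\ell'|\le ct/|V|$ on $V$. The oscillation of $\ell$ on $I$ exceeds $t/8$, so $\beta\ge c|V|$. Each $Q$ therefore accounts for at most $c$ intervals $I$.

Since $\beta\le|V|$, (7) also gives $d\le ct^{1/r}(t^{1/r}/\beta)^{r-1}$. Now sum $d^{r\kappa-1}$ over the admissible dyadic $d\le1$. The sum is $O(t^{\kappa-1/r})$ if $\kappa<1/r$, is $O(1)$ if $\kappa>1/r$, and is $O(\log(2+t^{1/r}/\beta))$ if $\kappa=1/r$.

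*Flat children.* If $I$ is flat with parent $I'$, then (6) and Taylor's formula give $s_{I'}\le c(s_I+|I|^r)\le cs_I$. The parent has length $2\beta$ and level between $t$ and $ct$, so the preceding counts apply to it. □

Let $W_i=\delta_iT_i/\bar G(T_i)$ and $D_i=\hat W_i-W_i$, and define $\tilde b$ as $\hat b$ with $W_i$ in place of $\hat W_i$. By A.3, $0\le W_i\le L$, $|D_i|\le L$ and $E\tilde b(\chi)=\int h\chi$. Summing over the $2r$ functions $\chi$ attached to $I$, put
$$Z_I=\sum_\chi\Big\{\Big(\hat a(\chi)-\int\ell\chi\Big)^2+\Big(\tilde b(\chi)-\int h\chi\Big)^2\Big\}.$$
Put also
$$F_I=\frac{s_I}n\sum_{X_i\in I}D_i^2,\qquad F(t)=\frac tn\sum_{\ell(X_i)\le t}D_i^2 .$$

**Lemma 2.** *Under A.2 and A.3,*
$$\mathcal L_w(\hat m)\le ct_n^{w+\kappa}+c\sum_{t_n<t<2L}t^{w-2}\{S_1(t)+S_2(t)+S_3(t)\},$$
*where $t$ runs over powers of two and*
$$S_1(t)=\sum_{I\in\mathcal T\text{ of level }t}\min(t^2|I|,Z_I),\qquad S_2(t)=\sum_{J:\,s_J\le t}\min(|J|^{2r+1},Z_J),$$
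$$S_3(t)=F(t)+\sum_{J:\,s_J\le t,\ |J|^r\le t}\min(|J|^{2r+1},F_J).$$

*Proof.* Since $|\hat m-m|\le1$, the set $\{\ell\le t_n\}$ contributes at most $ct_n^{w+\kappa}$.

Call $I$ *bad* if $\sup_I|\hat\ell_I-\Pi_I\ell|>s_I/32$. A bad interval has $Z_I\ge cs_I^2|I|$. The whole loss on the bad members of $\mathcal T$ of level $t$ is therefore at most $ct^{w-2}S_1(t)$.

Two facts hold for an interval $I$ that is not bad.

(i) If $I$ is flat, then $|\hat\ell_I-\ell|\le s_I/16$ by (1). So $\hat\ell_I$ lies between $11s_I/16$ and $17s_I/16$, and $I$ is accepted.

(ii) If $I$ is accepted and $v=\inf_I\hat\ell_I$, then $|\hat\ell_I-\ell|\le v/8+s_I/32$. This gives $\frac{31}{68}s_I\le v\le\frac{33}{28}s_I$. Consequently $\inf_I\ell\ge s_I/4$ and $B|I|^r\le s_I$.

Now let $\ell(x)>t_n$, and suppose that $x$ lies in no bad member of $\mathcal T$. By continuity there is a largest flat interval containing $x$. It belongs to $\mathcal T$, as do its ancestors, and it is accepted by (i). Hence the maximal accepted interval $I\ni x$ belongs to $\mathcal T$, satisfies (ii), and has level $t>t_n$. It remains to bound the loss on these disjoint intervals.

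Let $n_J=\#\{i:X_i\in J\}$. For $\chi$ attached to $J$, the Cauchy–Schwarz inequality gives
$$(\hat b(\chi)-\tilde b(\chi))^2\le\frac{c\,n_J}{n^2|J|}\sum_{X_i\in J}D_i^2\le c(F_J+Z_J).$$
Indeed, the middle term is at most $cF_J$ if $n_J\le2n\mu(J)$. Otherwise it is at most $c(n_J/n-\mu(J))^2/|J|\le cZ_J$.

Considering separately $\hat\ell\ge\ell/2$ and $\hat\ell<\ell/2$, we find
$$|\hat m-m|\le2(|\hat h-h|+|\hat\ell-\ell|)/\ell.$$
By (1), the operation $[\cdot]_J$ does not increase the error of a coefficient, and leaves an error of at most $2B|J|^{r+1/2}$. Parseval's identity and (ii) thus bound the loss on $I$ by
$$ct^{w-2}\min\Big\{t^2|I|,\ Z_I+F_I+\sum_{J\subseteq I}\min(|J|^{2r+1},Z_J+F_J)\Big\}.$$
Summing over $I$ finishes the proof. □

**Lemma 3.** *Assume A.2–A.4, and put $u=u(t)=M(t^{1+\kappa})/(nt^{1+\sigma})$. For $t_n<t<2L$ and every fixed $\gamma'<(1+1/\lambda)^{-1}$,*
$$ES_1(t)\le ct^{2+\kappa}u^{\gamma'},\qquad ES_2(t)+ES_3(t)\le ct^{2+\kappa}u^\rho .$$

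*Proof.* By (2), $u\le1$. Choose $\vartheta\in(0,1)$ and a finite $\lambda'\in(1,\lambda]$ with $(1/\vartheta+1/\lambda')^{-1}\ge\gamma'$.

For a dyadic length $\beta$, put $z=\beta/t^\sigma$ and $y=\beta K(t,\beta)/t^\kappa$. Lemma 1 gives $y\le c\min(1,z^\vartheta)$. The intervals counted by $K(t,\beta)$ have total probability at most $yt^{1+\kappa}$. By Lemma 5 and (5), they contribute to $ES_1(t)$ at most
$$ct^{2+\kappa}\min\{y,\ y^{1-1/\lambda'}u/z\}\le ct^{2+\kappa}\min\{z^\vartheta,\ uz^{\vartheta-1-\vartheta/\lambda'}\}.$$
The two powers of $z$ have opposite signs, and the two terms agree when $z^{1+\vartheta/\lambda'}=u$. Summing the geometric series on either side of this point proves the first bound.

Lemma 5 also gives
$$ES_2(t)\le ct^\kappa\sum_\beta\min\{\beta^{2r},\ t^{2+\sigma}u/\beta\}\le ct^\kappa(t^{2+\sigma}u)^\rho\le ct^{2+\kappa}u^\rho,$$
because $(2+\sigma)\rho\ge2$.

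Finally take $\theta\in(\rho,1)$. By Lemma 6,
$$EF(t)\le ct^{2+\kappa}(nt^{1+\kappa})^{-\theta}\le ct^{2+\kappa}u^\theta.$$
For each length, the $F_J$ occurring in $S_3(t)$ sum to at most $F(t)$. Hence
$$ES_3(t)\le ct^{2+\kappa}\Big(u^\theta+\sum_{\beta^r\le t}\min\{(\beta^r/t)^2,u^\theta\}\Big)\le ct^{2+\kappa}u^\theta\log(e/u)\le ct^{2+\kappa}u^\rho.\qquad\square$$

Long visits to rare states are a classical source of slow mixing; see Doukhan *et al.* (1994). The next construction arranges such visits while prescribing the marginal law and keeping A.1.

**Lemma 4.** *Let $\ell$ be a bounded nondecreasing density, positive on $(0,1]$. Partition $(0,1]$ into intervals $J$, called cells, which accumulate at most at $0$ and of which the last is $(1/2,1]$. Suppose that $s_J^2\le c_1\mu(J)$. Let $g$ be a measurable function with $|g|\le\varepsilon_J\ell$ on $J$, where $0<\varepsilon_J\le1/2$.*

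*For each family of signs $\omega=(\omega_J)$ there is a stationary sequence $(X_i,Y_i)$ with marginal density*
$$\ell(x)+\omega_J\,g(x)(2y-1),\qquad x\in J,\ y\in[0,1].\tag{8}$$
*It satisfies $\alpha(j)\le\bar\alpha(j)$ and $\ell_j\le c_1+4\|\ell\|_\infty^2$. The Kullback–Leibler divergence between samples of size $n$ satisfies*
$$\mathrm{KL}(P_\omega,P_{\omega'})\le c\sum_{J:\,\omega_J\ne\omega'_J}\varepsilon_J^2\,\mu(J)\Big(1+\frac n{M(v_J)}\Big),\qquad v_J=\mu((0,\sup J]).\tag{9}$$

*Proof.* Give the last cell the duration $d_J=1$. For any other cell, let $d_J$ be the least $j\ge1$ with $\bar\alpha(j)<2v_J$. In all cases $d_J\ge cM(v_J)$. Define $p_J$ and $q_J$ by
$$p_J=\frac{\mu(J)}{\mu((\inf J,1])}=1-(1-q_J)^{d_J}.$$
The last cell has probability at least $1/2$, so $p_J\le2\mu(J)$. For the last cell $p_J=q_J=1$. For the others $p_J\le1/2$, and $q_Jd_J\le-\log(1-p_J)\le2p_J$. Thus $q_Jd_J\le4\mu(J)$ for every cell.

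Independently for each $i\in\mathbb Z$ and each $J$, start an *episode* in $J$ with probability $q_J$. It covers the times $i,\dots,i+d_J-1$ and carries an independent sign with mean $\omega_J\varepsilon_J$. A cell is *active* at a time covered by one of its episodes. This has probability $p_J$, and $\sum p_J<\infty$.

At time $i$ select the leftmost active cell $J$, and let $\xi$ be the sign of its latest episode. Using fresh randomness, draw $(X_i,Y_i)$ from the density
$$\mu(J)^{-1}\{\ell(x)+\xi\varepsilon_J^{-1}g(x)(2y-1)\},\qquad x\in J,\ y\in[0,1].\tag{10}$$
Cell $J$ is selected with probability $p_J\prod_{J'\text{ left of }J}(1-p_{J'})=\mu(J)$, since the product telescopes. Averaging over $\xi$ gives (8).

Given the episodes, the $X_i$ are independent with densities $\ell\mathbf 1_J/\mu(J)$. Two distinct cells are selected at two given times with probability at most $p_Jp_{J'}\le4\mu(J)\mu(J')$. The cell $J$ is selected at both times with probability at most $\mu(J)$. This proves the bound on $\ell_j$.

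Now delete all episodes started at times $i\le0$. The resulting observations from time $j$ onwards are independent of the past up to time $0$. They equal the original ones unless a cell with $d_J>j$ is active at time $j$. Every such cell has $2v_J\le\bar\alpha(j)$, so
$$\alpha(j)\le2\sum_{J:\,d_J>j}\mu(J)\le\bar\alpha(j).$$

Only the laws of the signs depend on $\omega$; the kernel (10) does not. The divergence between signs with means $\pm\varepsilon_J$ is at most $4\varepsilon_J^2$. The expected number of episodes in $J$ meeting $\{1,\dots,n\}$ is
$$q_J(n+d_J-1)\le4\mu(J)(1+n/d_J).$$
Conditioning on the starting times and applying the data processing inequality gives (9). □

Under (8), $h=\ell/2+\omega_Jg/6$ on $J$. In the lower bounds we take $C_i\equiv2$; adding independent i.i.d. censoring could only reduce the information. Fix a nonzero $\varphi\in C^\infty(\mathbb R)$ supported in $(0,1)$, and let $\eta>0$ be a small constant. We use the standard testing reductions of Le Cam and Assouad (see Tsybakov, 2009).

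**Proof of Proposition 1.** By reflection we may assume $x_0\le1/2$. Put $\beta=n^{-1/(2r-q+1)}$ and
$$g(x)=\eta\beta^{r-q}\ell(x)\varphi((x-x_0)/\beta).$$
On the support of $g$ we have $|\ell^{(j)}|\le L\beta^{(q-j)_+}$. By Leibniz's rule, $g$ and its first $r$ derivatives are $O(\eta)$. The two i.i.d. laws with densities $\ell(x)\pm g(x)(2y-1)$ therefore belong to $\mathcal P$.

Their divergence is at most $cn\int g^2/\ell\le cn\eta^2\beta^{2r-q+1}\le1/2$. By Pinsker's inequality, every test between them has average error at least $1/4$. The squared distance between their regression functions is $c\eta^2\beta^{2r-2q+1}$, and the result follows. □

**Proof of Theorem 1.** Write $t=t_n$. A *bump* on a cell $J$ is the function $\eta|J|^r\varphi((x-\inf J)/|J|)$, whose derivatives up to order $r$ are $O(\eta)$. In each case below the design and $h$ satisfy A.2, and Lemma 4 gives A.1 and A.4, once $L\ge L_0(r,k)$ and $\eta$ is small.

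*Case $r\le k<\infty$.* Take $\ell(x)=(k+1)x^k$. For $j\ge1$, cut $(2^{-j-1},2^{-j}]$ into equal cells of length of order $2^{-jk/r}$, which is possible because $k\ge r$. Call these cells generation $j$. On them $\ell\asymp|J|^r$, so $s_J^2\le c\mu(J)$.

Choose a generation with $2^{-jk}\asymp t$. Let $g$ be the sum of the bumps on its cells, and take $\varepsilon_J=c\eta$. These cells have $\mu(J)\asymp t^{1+\sigma}$ and $v_J\le ct^{1+\kappa}$. By (9) and (2), changing one of their signs costs a divergence of at most $c\eta^2\le1/2$.

Given $\tilde m$, estimate each of these signs by choosing the nearer regression function in $L^2(J,\ell^wdx)$. Under independent uniform signs, each guess is wrong with probability at least $1/4$. The proportion of wrong guesses is therefore at least $1/8$ with probability at least $1/8$. A wrong guess costs at least $c\eta^2t^w|J|$, and the cells have total length of order $t^\kappa$. This gives the term $t^{w+\kappa}$ in (3).

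*Case $k=\infty$.* Take $\ell$ proportional to $t+(x-1/2)_+^{r+1}$. Cut $(0,1/2]$ into equal cells of length of order $t^{1/r}$, and put a bump on each. Then $\ell\asymp t$ on these cells, $\mu(J)\asymp t^{1+\sigma}$ and $v_J\le ct$. The preceding argument applies with $\kappa=0$.

*Case $k<r$.* The sparse region is now too short to carry a bump of height $t$, so we perturb $h$ by a constant. Let $q=\lfloor k\rfloor\ge2$, take $\ell$ proportional to $t+x^q$, and let $g\equiv\eta t$. Choose a power of two $A\asymp t^{1/q}$. Use the cells $J_0=(0,A]$ and $J_j=(2^{j-1}A,2^jA]$, up to $(1/2,1]$.

On $J_j$ we have $\ell\asymp2^{jq}t$. Hence we may take $\varepsilon_{J_j}=c\eta2^{-jq}$, and
$$\mu(J_j)\asymp v_{J_j}\asymp2^{j(q+1)}t^{1+\kappa},\qquad s_{J_j}^2/\mu(J_j)\asymp(2^jA)^{q-1}\le1.$$
Compare $\omega\equiv1$ with $\omega\equiv-1$. Here $\sigma=\kappa$. For a finite $\lambda'\in(3,\lambda]$, formulas (9), (5) and (2) bound the divergence by
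$$c\eta^2\sum_{j\ge0}2^{\,j\{1-q+(q+1)/\lambda'\}}\le c\eta^2\le\tfrac12.$$
The series converges because $(q+1)/(q-1)\le3<\lambda'$. The two regression functions differ by at least $c\eta$ on $J_0$, where $\ell\asymp t$. Testing again gives $t^{w+\kappa}$.

*The term $n^{-\rho}$.* Take i.i.d. data with density (8), with $\ell\equiv1$ and bumps on equal cells of length $\beta\asymp n^{-1/(2r+1)}$. Changing one sign costs at most $cn\eta^2\beta^{2r+1}\le1/2$, and the argument of the first case gives $c\beta^{2r}$. Using whichever family gives the larger bound proves (3). Within each family $\ell$ is fixed, so knowing it does not help.

*A single law.* In the first case put bumps on all generations at once, dividing those of generation $j$ by $j$. Then $g$ and its first $r$ derivatives tend to zero at the origin, so $h\in C^r[0,1]$. The family $(P_\omega)$ no longer depends on $n$.

The generation used at sample size $n$ has $j\asymp\log n$. Thus the event in (4) has probability at least $1/8$, on average over $\omega$, for every large $n$. By the reverse Fatou lemma, some $\omega$ satisfies (4). □

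**Proof of Theorem 2.** The inequality $\gamma<(1+1/\lambda)^{-1}$ is equivalent to
$$(1-w)(1+1/\lambda)+\sigma-\kappa>0,$$
which holds by hypothesis. Choose $\gamma'$ strictly between $\gamma$ and $(1+1/\lambda)^{-1}$. Lemmas 2 and 3 give
$$E\mathcal L_w(\hat m)\le ct_n^{w+\kappa}+c\sum_{t_n<t<2L}t^{w+\kappa}\{u(t)^{\gamma'}+u(t)^\rho\}.$$
By (2), $u(t)\le c(t_n/t)^{1+\sigma+(1+\kappa)/\lambda}$. The terms with $\gamma'$ therefore sum to at most $ct_n^{w+\kappa}$. The same holds for the terms with $\rho$ if $\rho>\gamma$, and it holds with a factor $\log(en)$ if $\rho=\gamma$.

If $\rho<\gamma$, the terms with $\rho$ equal
$$n^{-\rho}\,t^{w+\kappa-\rho(1+\sigma)}M(t^{1+\kappa})^\rho.$$
This is $n^{-\rho}$ times a positive power of $t$, up to a logarithm of $t$ in the geometric regime. Their sum is $O(n^{-\rho})$. □

## Appendix A

We use the inequality $|\mathrm{Cov}(\xi,\xi')|\le4\|\xi\|_\infty\|\xi'\|_\infty\alpha(j)$ for variables at lag $j$ (Hall and Heyde, 1980, Appendix III). The use of random signs in the next two proofs, and the chaining in the second, follow Rio (2017, Chapters 1 and 7).

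**Lemma 5.** *Assume A.3 and A.4. If distinct dyadic intervals of length $\beta$ have total probability at most $v$, then $\sum_IEZ_I\le c\,vM(v)/(n\beta)$.*

*Proof.* Choose one basis function $\chi_I$ for each interval. For signs $e_I$, put $\xi_i=W_i\sum_Ie_I\chi_I(X_i)$. This variable is bounded by $c\beta^{-1/2}$ and is nonzero with probability at most $v$. Its variance is therefore at most $cv/\beta$, and its covariance at lag $j$ is at most $c\beta^{-1}\min\{v,\bar\alpha(j)\}$ in absolute value. By (5),
$$\mathrm{Var}\Big(\frac1n\sum_i\xi_i\Big)\le\frac{c\,vM(v)}{n\beta}.$$
Averaging over independent uniform signs turns the left side into $\sum_I\mathrm{Var}\,\tilde b(\chi_I)$. Replacing $W_i$ by $1$ treats $\hat a$. □

The largest lifetimes may be exactly those observed where $\ell$ is small. We therefore need a bound for $\bar G_n$ that accounts for small risk sets.

**Lemma 6.** *Assume A.3 and A.4. For fixed $\theta\in(0,1)$ and every Borel set $U$,*
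$$E\sum_{X_i\in U}D_i^2\le c\,(n\mu(U))^{1-\theta}.$$

*Proof.* Until the last step we condition on all the $(X_i,Y_i)$. This leaves the law of $(C_i)$ unchanged.

*A maximal inequality.* Let $S$ be a set of $p\ge1$ indices, and let $V_i\in[0,2]$ be a function of $C_i$. Put
$$H(A)=\sum_{i\in S}\{\mathbf 1(V_i\in A)-P(V_i\in A)\}.$$
We claim that
$$E\sup_{A\text{ an interval}}H(A)^2\le cp\log^2(2p).\tag{11}$$
Since $\sum\bar\alpha(j)<\infty$, random signs give $\sum_AEH(A)^2\le cp$ for any disjoint family of sets.

For $j\le p$ let $z_j=\inf\{z:\sum_{i\in S}P(V_i\le z)\ge j\}$. The sets $\emptyset$, $[0,z_j)$, $[0,z_j]$ and $[0,2]$ form a chain. Any other initial segment lies between two members whose expected counts differ by at most one. It therefore suffices to bound $H$ on the chain.

Group the successive differences of the chain into dyadic blocks. Each member of the chain is a union of at most one block from each of $O(\log(2p))$ generations. The Cauchy–Schwarz inequality and the bound for disjoint families give (11).

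*The Kaplan–Meier error.* Put $\nu(s)=\#\{i:Y_i\ge s\}$, and fix $y$ with $\nu(y)\ge1$. We have $ER(s)=\nu(s)\bar G(s-)$ and $dEN=\nu\,dG$. Consider the nonempty intervals
$$A_j=\{s\in[0,y]:2^j\le\nu(s)<2^{j+1}\}.$$
On $A_j$, the function $R$ and the increments of $N$ involve fewer than $2^{j+1}$ indices. Put
$$H_j=\sup_{A_j}|R-ER|+\sup_{A\subseteq A_j}|(N-EN)(A)|,\qquad \zeta=\sum_j2^{-j}H_j,$$
where $A$ ranges over intervals. Apply (11) to $V_i=T_i$, and to the variable equal to $T_i$ if $\delta_i=0$ and to $2$ otherwise. This gives $EH_j^2\le c2^j(j+1)^2$. Only indices with $2^{j+1}>\nu(y)$ occur, so Minkowski's inequality gives $E\zeta^2\le c\nu(y)^{-\theta}$.

Suppose that $\zeta\le1/(2L)$. On $A_j$ we then have $|R/ER-1|\le L\zeta\le1/2$, and $1/R$ is monotone and at most $2L2^{-j}$. With $d\Lambda_n=dN/R$ and $d\Lambda(s)=dG(s)/\bar G(s-)$,
$$d(\Lambda_n-\Lambda)=\frac{d(N-EN)}R+\Big(\frac{ER}R-1\Big)d\Lambda .$$
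Integrate the first term by parts on each $A_j$, and use $\Lambda([0,1])\le L$ for the second. We obtain $\sup_{s\le y}|\Lambda_n(s)-\Lambda(s)|\le c\zeta$.

Duhamel's identity (Gill and Johansen, 1990) states that
$$\bar G_n(y)-\bar G(y)=-\int_{[0,y]}\bar G_n(s-)\frac{\bar G(y)}{\bar G(s)}\,d(\Lambda_n-\Lambda)(s).$$
The integrand is a product of two monotone functions with values in $[0,1]$. Another integration by parts gives $|\bar G_n(y)-\bar G(y)|\le c\zeta$. This bound is trivial when $\zeta>1/(2L)$.

*Summation.* Since $|D_i|\le L^2|\bar G_n(Y_i)-\bar G(Y_i)|$, the conditional expectation of $D_i^2$ is at most $c\nu(Y_i)^{-\theta}$. Among the $n_U$ observations with $X_i\in U$, the $j$th largest lifetime has $\nu(Y_i)\ge j$. The conditional expectation of the sum is thus at most $cn_U^{1-\theta}$. Jensen's inequality finishes the proof. □

The last lemma is a standard sublevel set estimate. Related bounds for roots of smooth functions appear in Ghisi and Gobbino (2013).

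**Lemma 7.** *Let $q\ge1$, and let $f\in C^{q+1}[0,1]$ be nonnegative. Suppose that $f$ and its first $q+1$ derivatives are bounded by $c_1$, and that $\max_{j\le q}|f^{(j)}|\ge c_2>0$ everywhere. For each $v>0$ there are at most $c$ intervals, of length at most $cv^{1/q}$ and on which $f\le cv$, such that every component of $\{f\le v\}$ lies in one of them. Here $c$ depends only on $q,c_1,c_2$.*

*Proof.* If $v\ge c_2/2$, take $[0,1]$. Otherwise cut $[0,1]$ into a bounded number of pieces, on each of which $|f^{(j)}|\ge c_2/2$ for one $j\le q$. Pieces with $j=0$ do not meet $\{f\le v\}$.

On any other piece, Rolle's theorem shows that $f=v$ has at most $j$ solutions. If $f\le v$ on a subinterval of length $\beta$, its $j$th difference with step $\beta/j$ gives $(c_2/2)(\beta/j)^j\le2^jv$. Thus $\{f\le v\}$ has a bounded number of components, each of length at most $cv^{1/q}$. Take these components as the intervals. □
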